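\documentclass[preprint,a4paper,nopreprintline]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\biboptions{numbers,sort&compress}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{A short proof of local null controllability for a one dimensional
parabolic-elliptic chemotaxis system with a Neumann control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a recent theorem of Bapu on the system
$w_t=w_{xx}+f(u)w_x$, $u_{xx}-u=w$ on a bounded interval, with $f$ locally
Lipschitz. The theorem states that one bounded Neumann control steers the
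system to zero in any time $T>0$ if the initial datum has $L^\infty$ norm
at most $\exp(-c_1(1+T+1/T))$, where $c_1$ depends only on the interval
and on $f$. We control only the equation with the constant drift $f(0)$,
and we do so by an explicit series. In the nonlinear system this control
leaves a quadratic error, which we remove by repeating the construction on
shrinking time intervals. No Carleman estimate, extension of the domain,
set-valued fixed point theorem or earlier controllability result is used.
The proof also gives a continuous control and shows that smallness in
$L^2$ suffices, the state being bounded whenever the initial datum is.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Fix $L>0$ and a locally Lipschitz function $f:\mathbb R\to\mathbb R$.
For $T>0$, put $Q=(0,T)\times(0,L)$. This note concerns the system
\begin{equation}\label{system}
\begin{cases}
w_t=w_{xx}+f(u)w_x,\qquad u_{xx}-u=w,&(t,x)\in Q,\\
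w_x(t,0)=g(t),\qquad w_x(t,L)=u_x(t,0)=u_x(t,L)=0,&t\in(0,T),\\
w(0,x)=w_0(x),&x\in(0,L),
\end{cases}
\end{equation}
with real valued states $w,u$ and control $g$. Bapu \cite{Bapu} proved
that small bounded data can be brought to rest in any time. Our purpose is
to prove this theorem, including its explicit smallness condition, by
elementary means.

\subsection{Weak solutions and the main theorem}

We keep the notion of solution used in \cite{Bapu}. Let
$\langle\cdot,\cdot\rangle$ be the duality pairing of $(H^1)^*$ with
$H^1=H^1(0,L)$, and let
$$
V^1(Q)=L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*)\subset C([0,T];L^2(0,L)).
$$

\begin{definition}\label{def:weak}
Given bounded $w_0$ and $g$, a weak solution of \eqref{system} consists of
bounded functions $w\in V^1(Q)$ and $u\in L^2(0,T;H^1)$ such that
$w(0)=w_0$ and
\begin{equation}\label{weak}
\begin{split}
&\int_0^T\big(\langle w_t,\varphi\rangle+g(t)\varphi(t,0)\big)\,dt
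+\iint_Q\big(w_x\varphi_x-f(u)w_x\varphi\big)\,dx\,dt=0,\\
&\iint_Q\big(u_x\varphi_x+u\varphi+w\varphi\big)\,dx\,dt=0
\end{split}
\end{equation}
for all $\varphi\in L^2(0,T;H^1)$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1.1]{Bapu}}]\label{thm:main}
There is $c_1=c_1(L,f)>0$ with the following property. If $T>0$ and
$$
\|w_0\|_{L^\infty(0,L)}\leq\exp\big(-c_1(1+T+1/T)\big),
$$
then, for some $g\in L^\infty(0,T)$, system \eqref{system} has a weak
solution with $u\in C([0,T];H^2(0,L))$ and $w(T)=u(T)=0$.
\end{theorem}

Our argument gives the following slightly stronger statement.

\begin{theorem}\label{thm:L2}
There is $c=c(L,f)>0$ with the following property. Let $T>0$,
$T_*=\min\{T,1\}$ and $\|w_0\|_{L^2(0,L)}\leq e^{-c/T_*}$. Then there are
$g\in C([0,T])$, $w\in V^1(Q)$ and $u\in C([0,T];H^2(0,L))$ satisfying
\eqref{weak} and
$$
w(0)=w_0,\qquad w(T)=u(T)=0,\qquad
\|g\|_{L^\infty(0,T)}\leq e^{c/T_*}\|w_0\|_{L^2(0,L)}.
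$$
If $w_0$ is also bounded, then so is $w$, and $(w,u)$ is a weak solution
in the sense of Definition~\ref{def:weak}.
\end{theorem}

Theorem~\ref{thm:main} follows with $c_1=c+L$, because
$1/T_*\leq1+1/T$ and
$\|w_0\|_{L^2}\leq\sqrt L\,\|w_0\|_{L^\infty}\leq e^L\|w_0\|_{L^\infty}$.

\subsection{Related work}

The only earlier proof of Theorem~\ref{thm:main} that we know is the one
in \cite{Bapu}. It first controls the linear equation with an arbitrary
bounded drift $B(t,x)$. That step uses the Carleman inequality of
Fern\'andez-Cara, Gonz\'alez-Burgos, Guerrero and Puel \cite{FGGP} on a
doubled interval, duality, a reflection, and heat kernel bounds for a
derivative trace. Compactness and Glicksberg's fixed point theorem then
give the nonlinear result. For related systems with distributed controls,
see Guo and Zhang \cite{GZ} and Araruna, Fern\'andez-Cara and Souza
\cite{AFS}.

Our linear step belongs to the moment method of Fattorini and Russell
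\cite{FR}. The cost $e^{C/T}$ for the one dimensional heat equation is
classical; see Seidman \cite{Seidman} and Miller \cite{Miller}. The usual
construction of the moments' biorthogonal family involves an entire
multiplier and the Paley--Wiener theorem. We work in the time variable
instead, starting from Tychonoff's series and the Cauchy estimate in
John's book \cite[Chapter 7]{John}. Ervedoza and Zuazua \cite{EZ} used
this series, with a bump function of the same form as ours, as a
transmutation kernel. Such series also underlie the flatness method of
Martin, Rosier and Rouchon \cite{MRR}. Dividing out a zero of a Laplace
transform by one integration, as we do in Section~\ref{sec:control}, is a
familiar device in nonharmonic Fourier series \cite{Young}.

The principle that a cost $e^{C/T}$ for a single linearized equation
yields local nonlinear controllability is that of the source term method
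of Liu, Takahashi and Tucsnak \cite{LTT}. Marbach
\cite[Section 3]{Marbach} gives an abstract version based on time
iteration. The direct iteration with a quadratic error in
Section~\ref{sec:nonlinear} follows the scheme used by Alabau-Boussouira,
Cannarsa and Urbani \cite{ACU} for bilinear controls.

We claim none of these ideas as new. Our contribution is to observe that
variable drifts are unnecessary for Theorem~\ref{thm:main}, and to put
both steps in a form short enough to be proved in full. From the
literature we use only textbook facts. The two main ones, Lions' existence
theorem and the completeness of Sturm--Liouville eigenfunctions, are
stated in Section~\ref{sec:linear}.

\subsection{Outline of the proof}

Write $f(u)w_x=f(0)w_x+N(w)$. The elliptic equation bounds $u$ in
$L^\infty$ by the $L^2$ norm of $w$, so $N$ is quadratic in the ordinary
energy norm. Section~\ref{sec:prelim} records this fact and the basic
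properties of the equation with drift $f(0)$.
Section~\ref{sec:null} gives a formula for a null control of that
equation in time $\tau\leq1$, with cost $e^{C/\tau}$.
In Section~\ref{sec:nonlinear} we insert the same control into
\eqref{system} and find $\|w(\tau)\|\leq e^{K/\tau}\|w_0\|^2$ for small
data. We then repeat this step, multiplying $\tau$ by $2/3$ each time.
Squaring doubles the exponent that measures the smallness of the state,
while the exponent in the cost grows only by the factor $3/2$. Hence the
state reaches zero. Section~\ref{sec:comments} compares the scope of the
two proofs.

\section{Preliminary results}\label{sec:prelim}

From now on $0<\tau\leq1$ and $Q_\tau=(0,\tau)\times(0,L)$. Constants
depend only on $L$ and $f$, and never on $\tau$. Put
$$
b=f(0),\qquad \beta=\frac{b^2}4,\qquad
(v,\varphi)=\int_0^Lv\varphi\,e^{bx}\,dx,\qquad \|v\|=(v,v)^{1/2}.
$$
This norm is equivalent to the usual $L^2$ norm. The energy space is the
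Banach space
$$
X_\tau=C([0,\tau];L^2)\cap L^2(0,\tau;H^1),\qquad
\|w\|_{X_\tau}=\sup_{0\leq t\leq\tau}\|w(t)\|+\|w_x\|_{L^2(Q_\tau)}.
$$

\subsection{The elliptic equation}

For $v\in L^2(0,L)$, let $u=Ev\in H^1$ be the Lax--Milgram solution of
$u_{xx}-u=v$ with homogeneous Neumann conditions. Testing with $u$ gives
$\|u\|_{H^1}\leq\|v\|_{L^2}$. Since $u_{xx}=u+v$ and
$H^1\subset L^\infty$,
\begin{equation}\label{elliptic}
\|Ev\|_{L^\infty}+\|Ev\|_{H^2}\leq C\|v\|.
\end{equation}
For $w\in X_\tau$ we apply $E$ at each time and set
$N(w)=\big(f(Ew)-b\big)w_x$.

\begin{lemma}\label{lem:N}
There is $r_0>0$ such that, whenever
$\|w\|_{X_\tau},\|v\|_{X_\tau}\leq r\leq r_0$,
$$
\|N(w)-N(v)\|_{L^2(Q_\tau)}\leq Cr\|w-v\|_{X_\tau},\qquad
\|N(w)\|_{L^2(Q_\tau)}\leq Cr^2.
$$
\end{lemma}

\begin{proof}
By \eqref{elliptic}, we can choose $r_0$ so that $Ew$ and $Ev$ take values
in $[-1,1]$, where $f$ is Lipschitz. In
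$$
N(w)-N(v)=\big(f(Ew)-f(Ev)\big)w_x+\big(f(Ev)-f(0)\big)(w-v)_x,
$$
the two coefficients are then bounded pointwise by $C\|w-v\|_{X_\tau}$ and
$Cr$. This gives the first estimate. The second is the case $v=0$.
\end{proof}

\subsection{The linear boundary equation}\label{sec:linear}

The only linear parabolic problem we need is
\begin{equation}\label{linear}
w_t=w_{xx}+bw_x+F\ \text{ in }Q_\tau,\qquad
w_x(t,0)=g(t),\quad w_x(t,L)=0,\qquad w(0)=w_0.
\end{equation}
Its weak form is the first identity in \eqref{weak}, with $bw_x+F$ in
place of $f(u)w_x$. Writing the test function as $e^{bx}\varphi$ gives the
equivalent form
\begin{equation}\label{linear-weak}
\langle w_t,e^{bx}\varphi\rangle+(w_x,\varphi_x)=(F,\varphi)-g\,\varphi(0)
\qquad\text{for a.e.\ }t\text{ and all }\varphi\in H^1.
\end{equation}

The associated eigenvalue problem is
$-(e^{bx}\phi')'=\lambda e^{bx}\phi$ with $\phi'(0)=\phi'(L)=0$. It is a
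regular Sturm--Liouville problem, so its eigenvalues are simple and its
eigenfunctions form an orthogonal basis of $L^2$ for $(\cdot,\cdot)$; see
\cite[Chapter 5]{Teschl}. They are $\lambda_0=0$, $\phi_0=1$ and
$$
\lambda_n=\beta+k_n^2,\qquad
\phi_n(x)=e^{-bx/2}\Big(\cos k_nx+\frac b{2k_n}\sin k_nx\Big),\qquad
k_n=\frac{n\pi}L,\quad n\geq1.
$$
There are no others: if $\phi$ is a nonconstant eigenfunction, then
$e^{bx/2}\phi'$ is a Dirichlet eigenfunction of $-\partial_{xx}$ with
eigenvalue $\lambda-\beta$. Note that $\|\phi_n\|^2\geq L/2$ for $n\geq1$.
Thus, for all $n\geq0$,
\begin{equation}\label{eigen}
\phi_n(0)=1,\qquad \|\phi_n\|_{L^\infty}\leq C,\qquad
\|\phi_n\|\geq\frac1C,\qquad
\int_0^1e^{-\lambda_ns}\,ds\leq\frac C{(1+n)^2}.
\end{equation}

\begin{prop}\label{prop:linear}
Let $w_0\in L^2(0,L)$, $g\in L^\infty(0,\tau)$ and $F\in L^2(Q_\tau)$.
Then \eqref{linear} has exactly one solution $w=\mathcal S(w_0,g,F)$ in
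$V^1(Q_\tau)$. It satisfies
\begin{gather}
\|w\|_{X_\tau}\leq
C\big(\|w_0\|+\|g\|_{L^\infty}+\|F\|_{L^2(Q_\tau)}\big),\label{energy}\\
(w(t),\phi_n)=e^{-\lambda_nt}(w_0,\phi_n)
+\int_0^te^{-\lambda_n(t-s)}\big((F(s),\phi_n)-g(s)\big)\,ds.\label{modes}
\end{gather}
If $w_0$ is bounded, then $w$ is bounded.
\end{prop}

\begin{proof}
Lions' theorem \cite[Theorem 10.9]{Brezis} states the following. Let $a$
be a bounded bilinear form on $H^1$ with
$a(v,v)\geq\alpha\|v\|_{H^1}^2-\gamma\|v\|_{L^2}^2$ for some
$\alpha,\gamma>0$, and let $\ell\in L^2(0,\tau;(H^1)^*)$. Then a unique
$w\in V^1(Q_\tau)$ satisfies $w_t+a(w,\cdot)=\ell$ and $w(0)=w_0$. We apply
it with $a(v,\varphi)=\int_0^L(v_x\varphi_x-bv_x\varphi)\,dx$ and
$\langle\ell,\varphi\rangle=\int_0^LF\varphi\,dx-g\varphi(0)$.

Take $\varphi=w(t)$ in \eqref{linear-weak} and use
$|w(t,0)|\leq C(\|w\|+\|w_x\|)$ to get
$$
\frac d{dt}\|w\|^2+\|w_x\|^2\leq C\big(\|w\|^2+\|F\|^2+g^2\big).
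$$
Since $\tau\leq1$, Gronwall's lemma gives \eqref{energy}. The choice
$\varphi=\phi_n$ gives
$\frac d{dt}(w,\phi_n)+\lambda_n(w,\phi_n)=(F,\phi_n)-g$, which is
\eqref{modes}.

By linearity, it suffices to prove boundedness in two cases. Suppose first
that $g=0$ and $F=0$, and let $m=\|w_0\|_{L^\infty}$. Testing
\eqref{linear-weak} with $(\pm w-m)_+$ shows that $\|(\pm w-m)_+\|$ is
nonincreasing, so $|w|\leq m$. Suppose next that $w_0=0$. Then
\eqref{modes} and \eqref{eigen} give
$$
\sup_t|(w(t),\phi_n)|\leq\frac{C\|g\|_{L^\infty}}{(1+n)^2}
+\frac C{1+n}\,\|(F,\phi_n)\|_{L^2(0,\tau)}.
$$
The right side is summable in $n$, by the Cauchy--Schwarz and Bessel
inequalities. By \eqref{eigen}, the expansion
$w=\sum_n(w,\phi_n)\phi_n/\|\phi_n\|^2$ is therefore bounded on $Q_\tau$.
\end{proof}

\section{Null controllability for a constant drift}\label{sec:null}

\begin{theorem}\label{thm:linear}
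For $0<\tau\leq1$ and $w_0\in L^2(0,L)$, there is $g\in C([0,\tau])$ such
that $\mathcal S(w_0,g,0)$ vanishes at time $\tau$ and
$$
g(0)=g(\tau)=0,\qquad \|g\|_{L^\infty}\leq e^{C/\tau}\|w_0\|.
$$
\end{theorem}

By \eqref{modes}, the state vanishes at time $\tau$ exactly when
\begin{equation}\label{moments}
\int_0^\tau e^{\lambda_nt}g(t)\,dt=(w_0,\phi_n)\qquad\text{for all }n\geq0.
\end{equation}
We obtain $g$ from a single function for which all these moments are zero.

\subsection{A function with vanishing moments}

\begin{lemma}\label{lem:h}
There is a real function $h\in C([0,\tau])$ with $|h|\leq C$ such that
$H(z)=\int_0^\tau e^{zt}h(t)\,dt$ satisfies
$$
H(\lambda_n)=0,\qquad |H'(\lambda_n)|\geq e^{-C/\tau}
\qquad\text{for all }n\geq0.
$$
\end{lemma}

\begin{proof}
For $0<t<\tau$, define
$$
\rho(t)=\exp\Big(-\frac{4L^2}t-\frac{4L^2}{\tau-t}\Big),\qquad
\theta=\sum_{j\geq0}\frac{L^{2j}}{(2j+1)!}\,\rho^{(j)},\qquad
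h=-\big(e^{-\beta t}\theta\big)'.
$$
Let $t\leq\tau/2$. On the complex disc $|\zeta-t|<t$ we have
$\operatorname{Re}\frac1\zeta>\frac1{2t}$ and
$\operatorname{Re}\frac1{\tau-\zeta}>0$, hence
$|\rho(\zeta)|\leq e^{-2L^2/t}$. Cauchy's estimate and the inequality
$e^y\geq y^j/j!$ for $y\geq0$ give
$$
|\rho^{(j)}(t)|\leq j!\,t^{-j}e^{-2L^2/t}\leq\frac{(j!)^2}{(2L^2)^j}.
$$
Since $\rho(\tau-t)=\rho(t)$, the last bound holds on all of $(0,\tau)$,
and every $\rho^{(j)}$ tends to zero at both endpoints. Because
$((j+1)!)^2\leq(2j+1)!$, the $j$th term of $\theta$ and its derivative are
bounded by $C2^{-j}$. Thus $\theta\in C^1([0,\tau])$,
$\theta(0)=\theta(\tau)=0$ and $|h|\leq C$.

Integrate by parts once in $H$, and then $j$ times in the $j$th term of
$\theta$. There are no boundary terms, and we obtain
$H(z)=z\,\Phi(z)R(z)$, where
$$
\Phi(z)=\sum_{j\geq0}\frac{L^{2j}(\beta-z)^j}{(2j+1)!}
=\frac{\sin(L\sqrt{z-\beta})}{L\sqrt{z-\beta}},\qquad
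R(z)=\int_0^\tau e^{(z-\beta)t}\rho(t)\,dt.
$$
The function $z\Phi(z)$ vanishes at every $\lambda_n$. Its derivative is
$\Phi(0)\geq1$ at $\lambda_0=0$, and $(-1)^n\lambda_n/(2k_n^2)$ at
$\lambda_n$ for $n\geq1$. In all cases the modulus is at least $1/2$.
Keeping only the interval $[\tau/4,3\tau/4]$ in $R(\lambda_n)$, we find
$$
|H'(\lambda_n)|\geq\frac12R(\lambda_n)
\geq\frac\tau4\,e^{-\beta}e^{-32L^2/\tau}\geq e^{-C/\tau},
$$
as claimed.
\end{proof}

\subsection{A formula for the control}\label{sec:control}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
With $h$ and $H$ as in Lemma~\ref{lem:h}, set
\begin{equation}\label{control}
q_n(t)=\int_0^te^{-\lambda_n(t-s)}h(s)\,ds,\qquad
g=-\sum_{n\geq0}\frac{(w_0,\phi_n)}{H'(\lambda_n)}\,q_n.
\end{equation}
By \eqref{eigen}, $|q_n|\leq C(1+n)^{-2}$ and
$|(w_0,\phi_n)|\leq C\|w_0\|$. So the series converges uniformly and
$\|g\|_{L^\infty}\leq e^{C/\tau}\|w_0\|$. We have $q_n(0)=0$ and
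$q_n(\tau)=e^{-\lambda_n\tau}H(\lambda_n)=0$, whence $g(0)=g(\tau)=0$.
Multiplying $q_n'+\lambda_nq_n=h$ by $e^{zt}$ and integrating by parts
gives
$$
(\lambda_n-z)\int_0^\tau e^{zt}q_n(t)\,dt=H(z).
$$
Therefore $\int_0^\tau e^{\lambda_mt}q_n\,dt$ equals $0$ if $m\neq n$ and
$-H'(\lambda_n)$ if $m=n$. This proves \eqref{moments}.
\end{proof}

\section{Proof of the nonlinear result}\label{sec:nonlinear}

Since $bw_x+N(w)=f(Ew)w_x$, the pair $(w,Ew)$ has initial datum $w_0$ and
satisfies \eqref{weak} on $Q_\tau$ as soon as
\begin{equation}\label{nonlinear}
w=\mathcal S\big(w_0,g,N(w)\big).
\end{equation}

\subsection{One step with a quadratic error}

\begin{lemma}\label{lem:step}
There is $K=K(L,f)>0$ such that the following holds. Let $0<\tau\leq1$ and
$\|w_0\|\leq e^{-K/\tau}$, and let $g$ be the control \eqref{control}.
Then \eqref{nonlinear} has a solution $w\in V^1(Q_\tau)$ with
$$
\|g\|_{L^\infty}\leq e^{K/\tau}\|w_0\|,\qquad
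\|w(\tau)\|+\|N(w)\|_{L^2(Q_\tau)}\leq e^{K/\tau}\|w_0\|^2.
$$
\end{lemma}

\begin{proof}
Put $y=\mathcal S(w_0,g,0)$ and $r=2\|y\|_{X_\tau}$. By
Theorem~\ref{thm:linear} and \eqref{energy}, we have $y(\tau)=0$ and
$r+\|g\|_{L^\infty}\leq e^{C_1/\tau}\|w_0\|$ for some constant $C_1$. If
$K\geq C_1$, then $r\leq e^{C_1-K}$. For $K$ large, independently of
$\tau$, Lemma~\ref{lem:N} and \eqref{energy} thus show that
$$
\Gamma(w)=y+\mathcal S\big(0,0,N(w)\big)
$$
is $\frac12$-Lipschitz on the ball $\{\|w\|_{X_\tau}\leq r\}$. As
$\|\Gamma(0)\|_{X_\tau}=r/2$, it maps this ball into itself. Its fixed
point $w$ solves \eqref{nonlinear}. Since $y(\tau)=0$, the same two
estimates give
$$
\|w(\tau)\|+\|N(w)\|_{L^2(Q_\tau)}\leq C\|N(w)\|_{L^2(Q_\tau)}
\leq Cr^2\leq Ce^{2C_1/\tau}\|w_0\|^2.
$$
Increasing $K$ once more completes the proof.
\end{proof}

\subsection{Iteration}

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
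We may assume $T\leq1$. Indeed, if $T>1$, we use the construction below on
$(0,1)$ and extend $g,w,u$, which all vanish at time $1$, by zero. Let
$$
c=6K+\frac{|b|L}2,\qquad
t_k=T\Big(1-\Big(\frac23\Big)^k\Big),\qquad
\tau_k=t_{k+1}-t_k=\frac T3\Big(\frac23\Big)^k.
$$
We construct $g$ and $w$ on the intervals $[t_k,t_{k+1}]$ in turn,
starting from $w(0)=w_0$, and keep track of
$$
\varepsilon_k=e^{2K/\tau_k}\|w(t_k)\|.
$$
By hypothesis,
$\varepsilon_0=e^{6K/T}\|w_0\|\leq e^{c/T}\|w_0\|_{L^2}\leq1$. Suppose
that $\varepsilon_k\leq\varepsilon_0$. Then Lemma~\ref{lem:step}, applied
with time $\tau_k$ and datum $w(t_k)$, defines $g$ and $w$ on
$[t_k,t_{k+1}]$. Since $2/\tau_{k+1}=3/\tau_k$,
$$
\varepsilon_{k+1}\leq e^{3K/\tau_k}\,e^{K/\tau_k}\|w(t_k)\|^2
=\varepsilon_k^2\leq\varepsilon_0.
$$
So the construction continues for all $k$, and the lemma gives
$$
\|g\|_{L^\infty(t_k,t_{k+1})}\leq e^{-K/\tau_k}\varepsilon_0,\qquad
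\|w(t_{k+1})\|+\|N(w)\|_{L^2((t_k,t_{k+1})\times(0,L))}\leq e^{-3K/\tau_k}.
$$
Each piece of $g$ vanishes at its endpoints. Hence $g$ extends
continuously to $[0,T]$ with $g(T)=0$, and
$\|g\|_{L^\infty}\leq\varepsilon_0\leq e^{c/T}\|w_0\|_{L^2}$. Moreover,
$w(t_k)\to0$ in $L^2$, and the function $F$ that equals $N(w)$ on each
interval belongs to $L^2(Q)$.

Now apply Proposition~\ref{prop:linear} on the whole interval $(0,T)$.
By uniqueness for the linear problem, $\mathcal S(w_0,g,F)$ coincides with
$w$ on $[t_0,t_1]$, then on $[t_1,t_2]$, and so on. Thus $w$ belongs to
$V^1(Q)$, solves \eqref{nonlinear} on $(0,T)$, and is bounded if $w_0$ is.
Continuity in $L^2$ gives $w(T)=\lim_kw(t_k)=0$. Finally, by
\eqref{elliptic}, $u=Ew$ is bounded, belongs to $C([0,T];H^2(0,L))$ and
vanishes at time $T$. This proves Theorem~\ref{thm:L2}, and with it
Theorem~\ref{thm:main}.
\end{proof}

\section{Comments and open questions}\label{sec:comments}

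\subsection{The initial data}

Theorem~\ref{thm:L2} answers the question about small $L^2$ data raised in
\cite[Section 5.1]{Bapu}. As noted there, boundedness of $w$ has to be
dropped from the definition of solution when $w_0$ is unbounded. Our
admissible radius does not shrink as $T\to\infty$, and it depends on $f$
only through $f(0)$ and the Lipschitz constant of $f$ on $[-1,1]$.

\subsection{Variable drifts}

The longer argument in \cite{Bapu} has a by-product that ours lacks,
namely null controllability of the linear equation for every bounded
measurable drift. That paper uses it to remove the smallness condition
when $f$ is globally bounded. Neither statement is part of
Theorem~\ref{thm:main}, and we do not reprove them. Formula
\eqref{control} relies on the explicit spectrum for a constant drift. We
do not know an equally elementary construction for a drift that is merely
bounded and measurable in $(t,x)$.

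\begin{thebibliography}{99}

\bibitem{Bapu}
M.~M. Bapu, Local null controllability of a parabolic-elliptic chemotaxis
system by a Neumann boundary control, arXiv:2611.02621 (2026).

\bibitem{FGGP}
E.~Fern\'andez-Cara, M.~Gonz\'alez-Burgos, S.~Guerrero, J.-P. Puel, Null
controllability of the heat equation with boundary Fourier conditions: the
linear case, ESAIM Control Optim. Calc. Var. 12 (2006) 442--465.

\bibitem{GZ}
B.-Z. Guo, L.~Zhang, Local null controllability for a chemotaxis system of
parabolic-elliptic type, Systems Control Lett. 65 (2014) 106--111.

\bibitem{AFS}
F.~D. Araruna, E.~Fern\'andez-Cara, D.~A. Souza, On the control of the
Burgers-alpha model, Adv. Differential Equations 18 (2013) 935--954;
arXiv:2402.06301.

\bibitem{FR}
H.~O. Fattorini, D.~L. Russell, Exact controllability theorems for linear
parabolic equations in one space dimension, Arch. Ration. Mech. Anal. 43
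(1971) 272--292.

\bibitem{Seidman}
T.~I. Seidman, Two results on exact boundary control of parabolic
equations, Appl. Math. Optim. 11 (1984) 145--152.

\bibitem{Miller}
L.~Miller, Geometric bounds on the growth rate of null-controllability
cost for the heat equation in small time, J. Differential Equations 204
(2004) 202--226.

\bibitem{John}
F.~John, Partial Differential Equations, 4th ed., Springer, New York, 1982.

\bibitem{EZ}
S.~Ervedoza, E.~Zuazua, Sharp observability estimates for heat equations,
Arch. Ration. Mech. Anal. 202 (2011) 975--1017.

\bibitem{MRR}
P.~Martin, L.~Rosier, P.~Rouchon, Null controllability of the heat
equation using flatness, Automatica 50 (2014) 3067--3076.

\bibitem{Young}
R.~M. Young, An Introduction to Nonharmonic Fourier Series, Academic
Press, New York, 1980.

\bibitem{LTT}
Y.~Liu, T.~Takahashi, M.~Tucsnak, Single input controllability of a
simplified fluid-structure interaction model, ESAIM Control Optim. Calc.
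Var. 19 (2013) 20--42.

\bibitem{Marbach}
F.~Marbach, Time-iteration methods for controllability, arXiv:2602.19272
(2026).

\bibitem{ACU}
F.~Alabau-Boussouira, P.~Cannarsa, C.~Urbani, Exact controllability to
eigensolutions for evolution equations of parabolic type via bilinear
control, arXiv:2105.05732 (2021).

\bibitem{Teschl}
G.~Teschl, Ordinary Differential Equations and Dynamical Systems, American
Mathematical Society, Providence, 2012.

\bibitem{Brezis}
H.~Brezis, Functional Analysis, Sobolev Spaces and Partial Differential
Equations, Springer, New York, 2011.

\end{thebibliography}
\end{document}
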